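# Certifying Feature-Label Distortion: A Sharp Barrier for Distribution-Free Bounds and the Cost of Removing It

Claude

*Autonomous unpublished manuscript*

## Abstract

Tran et al. (2026) bound the target error of cross-modal fine-tuning through a *feature-label distortion*, the expected minimum conditional entropy over couplings of the source and target label distributions. They replace this term with a pseudo-label upper bound and ask whether its gap vanishes as more pseudo-labels are drawn. We determine how small the gap can be for any upper confidence bound that is valid for all target distributions. The feature map is fixed, the source conditional is known, and the target sample size tends to infinity.

Let $d\ge2$ be the smaller of the two label counts. With one target label per sampled feature, the optimal worst-case gap is $\frac14\log d+O(1)$ and is never zero, however many pseudo-labels are used. Suppose that $B$ further independent labels may be requested at the sampled features, with at most $t\le B$ at each. The optimal worst-case gap is then of order
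$$\frac{\log d}{(Bt)^{1/4}}+\psi\Big(\big(\tfrac d{Bt}\big)^{1/4}\Big),$$
where $\psi(x)=x\log(e/x)$ for $x\le1$ and $\psi(x)=1$ otherwise. The constants depend only on the confidence level, and the lower bound covers adaptive requests.

## 1 Introduction

Cross-modal fine-tuning maps a new data modality into the representation space of a pre-trained model. Tran et al. (2026) bound the resulting target error by the source error plus three terms: feature alignment (**FA**), feature-label distortion (**FLD**) and target fitting (**TF**). The distortion is their central contribution. At each feature, it measures the uncertainty left in the target label under the best transport from the source label.

The distortion depends on the unknown target conditional. Their algorithm, RECRAFT, therefore uses the upper bound $H(Z'\mid Z)$, where $Z'$ is the target label and $Z$ is a pseudo-label drawn from the source head. Their Section 6 leaves open whether more pseudo-labels can close the gap of this bound. For this particular surrogate, a simple example shows that they cannot (Section 4). A different surrogate might still succeed, which leads to the question studied here:

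**How tight can any data-driven upper bound on feature-label distortion be, and what data are needed to make it tight?**

We answer this for bounds that, like the inequality behind RECRAFT's surrogate, make no assumption on the target distribution. Throughout, the label sets are finite, the feature map is fixed, and the source conditional is known. Gaps are measured in the limit of many target examples.

**Theoretical Analysis.** With one label per feature and a nonatomic feature distribution, the best certifiable value is exactly a concave envelope of the distortion. Its worst-case gap is $\frac14\log d+O(1)$. Repeated target labels reduce this gap, and we find the optimal rate jointly in the number of classes, the labeling budget and the number of repeats allowed per feature (Section 2).

**Algorithm Design.** A two-stage certificate attains this rate. It gives many repeats to a few features and a few repeats to many features. An equal allocation is provably slower (Section 3).

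**Examples.** Three explicit tasks compare the pseudo-label surrogate with the optimal certificate. In the two that yield our lower bounds, the source and target conditionals are identical (Section 4).

## 2 Theoretical Analysis

This section defines certificates and states the results. All proofs are in the Supplementary Materials.

### 2.1 Problem Setting and Notations

Logarithms are natural, $\log_+=\max(0,\log)$, and $h$ is the binary entropy. The function $\psi$ from the abstract is concave and nondecreasing, with $h\le\psi$ on $[0,1]$.

There are $K$ source labels and $k$ target labels, and $d=\min(K,k)\ge2$. A *task* consists of a distribution $\mu$ of target features $u$ in a Euclidean space, a source conditional $p_u\in\Delta_K$, and a target conditional $q_u\in\Delta_k$. Both conditionals are Borel in $u$. In the notation of Tran et al., these are $D_\tau^\phi(u)$, $D_s^\theta(\cdot\mid u)$ and $D_\tau^\phi(\cdot\mid u)$.

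**Definition 1 (Distortion; Tran et al., 2026).** Let $F(a,b)$ be the minimum of $H(Y\mid X)$ over all couplings of $X\sim a$ and $Y\sim b$. The distortion of a task is
$$\mathbf{FLD}=\mathbb E_{u\sim\mu}F(p_u,q_u).$$

Fix $\alpha\in(0,1/4]$. A *repeat* at a sampled feature $u_i$ is a fresh independent label from $q_{u_i}$. For an injective feature map, it is an independent second annotation of the same input.

**Definition 2 (Certificate).** A certificate is a sequence of possibly randomized procedures. The $n$-th receives the map $u\mapsto p_u$ and $n$ i.i.d. target pairs $(u_i,z_i')$. It may adaptively request up to $B$ repeats, at most $t$ for each $i$. Its output must satisfy
$$\mathbb P(\hat C_n\ge\mathbf{FLD})\ge1-\alpha\quad\text{for every } n \text{ and every task.}$$
Its *gap* on a task is
$$\inf\big\{g:\ \liminf_n\mathbb P(\hat C_n\le\mathbf{FLD}+g)\ge1-\alpha\big\}.$$
Let $G(B,t)$ be the infimum over certificates of the supremum of the gap over tasks. We write $G_0$ when no repeats are allowed.

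Since $p_u$ is known, a certificate can generate any number of pseudo-labels. Our lower bounds also hold when it knows $\mu$.

### 2.2 Main Result

The results involve two quantities.

**Certifiable Distortion.** The largest average distortion of a random target conditional with mean $q_u$ (Definition 4).

**Pseudo-Label Hinge.** An explicit score that approximates this quantity using independent pseudo-labels (Definition 5).

**Theorem 3 (Informal Statement).** *Without repeats, the best distribution-free bound on nonatomic features is the certifiable distortion. In the worst case, it exceeds the true distortion by about $\frac14\log d$. Repeats reduce the optimal worst-case gap at a rate determined by $d$ and the product $Bt$.*

**Definition 4 (Certifiable Distortion).** The concave envelope of $F(p,\cdot)$ is
$$\bar F(p,q)=\max\{\mathbb E F(p,r):\ r\text{ is a random element of }\Delta_k,\ \mathbb Er=q\}.$$

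**Definition 5 (Pseudo-Label Hinge).** For independent $Z\sim p$ and $Z'\sim q$, let
$$S(p,q)=\mathbb E\log_+\frac{p(Z)}{q(Z')}.$$

**Theorem 6 (Formal Statement: One Label per Feature).** *Suppose no repeats are allowed, and let $c_0=\log2+1/e$.*

1. *For every certificate, every $n$ and every task with nonatomic $\mu$,*
$$\mathbb P\big(\hat C_n\ge\mathbb E_\mu\bar F(p_u,q_u)\big)\ge1-\alpha.$$
2. *There is a certificate that converges in probability to $\mathbb E_\mu\bar F(p_u,q_u)$ on every task.*
3. *For all $p$ and $q$,*
$$S(p,q)-\log(1+H(q))-2\le\bar F(p,q)\le S(p,q)+c_0.$$
4. *The optimal gap satisfies*
$$\max\Big\{\tfrac12\log2,\ \tfrac14\log\tfrac{d-1}2\Big\}\le G_0\le\tfrac14\log d+2.$$

The constant $\frac14$ has a short explanation. Let $P(x)$ and $Q(x)$ be the probabilities that the surprisals $\log(1/p(Z))$ and $\log(1/q(Z'))$ exceed $x$. Up to an additive constant, $F$ equals $\int(Q-P)_+$, which pairs the surprisals in sorted order. The hinge equals $\int Q(1-P)$, which pairs them independently. The integrands differ by $\min(P,Q)-PQ\le\frac14$, over a range of length about $\log d$.

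The same obstruction limits the full bound of Tran et al.,
$$\mathrm{err}_\tau\le\mathrm{err}_s+\mathbf{FA}+\mathbf{FLD}+\mathbb E_\mu\mathbf{TF}(u),$$
where $\mathrm{err}_\tau$ is the expected log loss of the target predictor $p_\tau$.

**Corollary 7.** *Fix $p_\tau$ independently of the sample and allow no repeats. Suppose $\hat C_n\ge\mathbf{FLD}+\mathbb E_\mu\mathbf{TF}(u)$ with probability at least $1-\alpha$ on every task. Then $\mathbb P(\hat C_n\ge\mathrm{err}_\tau)\ge1-\alpha$ whenever $\mu$ is nonatomic.*

Certifying the last two terms therefore leaves all of $\mathrm{err}_s+\mathbf{FA}$ as slack, even on tasks where the population bound is an equality.

**Theorem 8 (Formal Statement: Repeated Labels).** *For all $K,k\ge2$ and all integers $1\le t\le B$,*
$$G(B,t)\asymp\frac{\log d}{(Bt)^{1/4}}+\psi\Big(\big(\tfrac d{Bt}\big)^{1/4}\Big),$$
*with constants depending only on $\alpha$. A nonadaptive allocation attains the upper bound.*

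With $t=B$, a total of $O(\log^2d)$ repeats reduces the gap to $O(1)$. For $\varepsilon$ below a small constant depending on $\alpha$, the budget needed for gap $\varepsilon$ is
$$B\asymp\frac{\sqrt d\,\log^2(1/\varepsilon)}{\varepsilon^2}\quad(t=B),\qquad B\asymp\frac{d\log^4(1/\varepsilon)}{\varepsilon^4}\quad(t=1).$$
For fixed $d$ and $t=B$, the optimal gap has order $B^{-1/2}\log B$. Equal allocations cannot reach this rate.

**Proposition 9.** *Suppose a certificate selects a nonrandom number $m\le B$ of features before seeing any repeat. Suppose it requests at most $B/m$ repeats at each of them and none elsewhere. Then its worst-case gap is at least $cB^{-2/5}\log d$ for an absolute constant $c>0$.*

## 3 Algorithm Design

The certificate for Theorem 8 has two stages. Stage 1 bounds the distortion by a linear term around a reference predictor, plus two remainders. Stage 2 uses repeats to bound the remainders. Validity does not require the reference to be accurate.

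Assume $B\ge6$, since Theorem 6 handles smaller budgets. Split the sample into three parts of size $n'=\lfloor n/3\rfloor$. If $n'<B$, output $\log k$.

### 3.1 Linearizing at a Reference Predictor

On the first part, fit a universally consistent estimate $\hat q_u\in\Delta_k$. This means that $\mathbb E\int\|\hat q_u-q_u\|_1\,d\mu\to0$ on every task. Such estimates exist (Stone, 1977; Györfi et al., 2002, Chapter 4). For a small $\rho>0$, define the reference
$$a_u(j)=(1-\rho)\hat q_u(j)+\rho/k.$$

Fix $u$ and drop it from the notation. Take an optimal coupling of $p$ and $a$ that is a vertex of the transportation polytope, breaking ties by a fixed order on supports. For each source label, merge all target labels that receive their entire mass from it. Lemma 12 shows that this gives a map $\pi:[k]\to[2d]$. Write $r^\pi$ for the image of a distribution $r$ under $\pi$, and set
$$c(j)=\log\frac{a^\pi(\pi(j))}{a(j)},\qquad\nu(y)=\frac{a^\pi(y)}2+\frac1{4d},\qquad\lambda(y)=\log\frac1{\nu(y)}.$$
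Embed each target label $j$ in $\mathbb R^{2d}$ and in $L^2[0,1]$ by
$$\xi_1(j)(y)=\frac{\mathbf 1\{\pi(j)=y\}-a^\pi(y)}{\sqrt{\nu(y)}},$$
$$\xi_2(j)(s)=\mathbf 1\{\lambda(\pi(j))>s\log4d\}-a^\pi(\lambda>s\log4d).$$
Let $x_i(u)=\|\mathbb E_{j\sim q_u}\xi_i(j)\|$. Appendix A proves that
$$F(p_u,q_u)\le F(p_u,a_u)+\langle c_u,q_u-a_u\rangle+3\psi(x_1(u))+\log(4d)\,x_2(u).\tag{1}$$

The term $x_1$ detects any change in the merged label distribution. It is costly to test but carries no factor of $\log d$. The term $x_2$ detects only movement between surprisal levels. It carries the factor $\log d$, but the cost of testing it does not depend on $d$.

On the second part of the sample, compute
$$\hat A=\frac1{n'}\sum_i\big[F(p_{u_i},a_{u_i})+c_{u_i}(z_i')-\langle c_{u_i},a_{u_i}\rangle\big]+3\log\frac k\rho\sqrt{\frac{\log(3/\alpha)}{2n'}}.$$

### 3.2 Auditing the Reference with Repeats

Let $t_0=\min(t,\lfloor B/6\rfloor)$ and $m=\lfloor B/(6t_0)\rfloor$. Arrange the first $mt_0$ features of the third part in $m$ rows of length $t_0$. At position $l$ of each row, request $\lceil t_0l^{-5/4}\rceil$ repeats. Since $\sum_l l^{-5/4}\le5$, this uses at most $6mt_0\le B$ repeats.

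At a feature with labels $y_1,\dots,y_s$, including its original label, compute
$$U_i=\frac1{s(s-1)}\sum_{j\ne j'}\langle\xi_i(y_j),\xi_i(y_{j'})\rangle,\qquad i=1,2.$$
Put $v_1=8d$, $v_2=1$ and $\epsilon_i=(v_i/(mt_0^2))^{1/4}$. Let $T_i$ be the sum of $l^{-2}U_i$ over all rows and all positions $l\le\min(t_0,1/\epsilon_i)$. With the constant $C_\alpha\ge1$ of Lemma 16, set
$$\hat x_i=C_\alpha\Big(\epsilon_i+\sqrt{(T_i)_+/m}\Big),\qquad\hat C_n=\hat A+3\psi(\hat x_1)+\log(4d)\,\hat x_2.\tag{2}$$

## 4 Analysis of Examples

Consider three tasks with nonatomic $\mu$, padding distributions with zeros where needed. Each has $\mathbf{FLD}=0$.

- **Deterministic.** Here $p_u$ is constant, each $q_u$ is a point mass, and $Z'$ is uniform on $[k]$.
- **Flat.** Here $p_u=q_u$ is uniform on $2\lfloor d/2\rfloor$ fixed labels.
- **Skewed.** Here $p_u=q_u=\big(\frac12,\frac1{2(d-1)},\dots,\frac1{2(d-1)}\big)$ on $d$ fixed labels.

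In each task $Z$ and $Z'$ are independent, so $H(Z'\mid Z)=H(Z')$. Theorem 6 and Lemma 14 give the last column below.

| Task | Surrogate with unlimited data and pseudo-labels | Best certificate without repeats |
|---|---|---|
| Deterministic | $\log k$ | $0$ |
| Flat | $\log(2\lfloor d/2\rfloor)$ | between $\frac12\log2$ and $c_0$ |
| Skewed | $\frac12\log(d-1)+\log2$ | $\frac14\log d+O(1)$ |

The surrogate's worst-case gap is thus exactly $\log k$. When $K\ge k$, it can be improved by an asymptotic factor of four, and no further without repeats.

The proof also supplies a simple replacement. For any reference $a_u$ with positive entries, inequality (5) below gives
$$\mathbf{FLD}\le c_0+\mathbb E\log_+\frac{p_u(Z)}{a_u(Z')}.$$
This needs one pseudo-label per example and no transport computation. At $a_u=q_u$, its gap is at most $\frac14\log d+2$.

## 5 Related Works

### 5.1 Minimum-Entropy Coupling

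The quantity $F(a,b)+H(a)$ is the value of a minimum-entropy coupling. Its metric properties and computational hardness are studied by Vidyasagar (2012) and Kovačević et al. (2015). Compton (2025) gives an additive approximation scheme.

The lower bound in Lemma 10 is the profile, or information-spectrum, bound of Compton et al. (2023) and Shkel and Yadav (2023). Compton et al. also prove the upper bound with a better constant. We include a short proof because we need arbitrary orderings of the labels. These results concern given marginals, whereas here one marginal is unknown and varies with the feature.

### 5.2 Distribution-Free Inference and Testing

The closest statistical result is that of Barber (2020). She shows that, for nonatomic features, distribution-free intervals for a binary conditional probability must also cover its mean-preserving perturbations. Lee and Barber (2021) quantify how repeated features relax this obstruction, and Johnson et al. (2024) obtain intervals from pairs of labels. Lemma 13 adapts the arguments of Barber and of Lee and Barber. Linear majorants are a standard route to confidence bounds for concave scores; see, for example, Lin et al. (2026).

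Our random-sign perturbation follows Paninski (2008). Allocating samples across scales goes back to Levin (1987). It is used to test collections of distributions by Levi et al. (2013) and Diakonikolas and Kane (2016). The weights $\nu$ are a version of the latter paper's flattening step.

The new ingredients here are the evaluation of the envelope, inequality (1), and the matching bounds for every cap $t$. An $\ell_1$ test combined with Fano's inequality would give only $\delta\log(d/\delta)$, with $\delta=(d/Bt)^{1/4}$. That bound is useful only once $Bt$ exceeds $d$, while Theorem 8 reaches a constant gap at $Bt\asymp\log^4d$.

## 6 Limitations and Future Works

Validity and the lower bounds hold at every sample size. The upper bounds on the gap are limits for each fixed task, and convergence is not uniform over tasks. The optimal certificates use exact minimum-entropy couplings, so we do not claim that they are computationally efficient.

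Structural assumptions on $q_u$ can remove the barrier, although a Lipschitz assumption alone does not help in high dimension (see the remark after Lemma 13). We do not treat an unknown source conditional or a feature map trained on the certification sample.

## 7 Conclusion

Pseudo-labels cannot make a distribution-free upper bound on feature-label distortion tight on all tasks. With one target label per feature, the optimal worst-case limiting gap is $\frac14\log d+O(1)$. Repeated target labels do close the gap, and Theorem 8 gives their cost up to constant factors.

---

# Supplementary Materials

## A Coupling Inequalities

Gluing two couplings and using $H(W\mid X)\le H(Y\mid X)+H(W\mid Y)$ gives
$$F(a,r)\le F(a,b)+F(b,r).$$
For $a,b$ on $N$ labels with $\delta=\mathrm{TV}(a,b)$, a maximal coupling and Fano's inequality give $F(a,b)\le\psi(\delta)+\delta\log N$. In particular, $F$ is jointly continuous.

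Let $P_a(x)=\mathbb P_{X\sim a}(\log(1/a(X))>x)$. An *interval coupling* lays out the atoms of $a$, and separately those of $b$, as consecutive subintervals of $(0,1]$ in chosen orders. It then reads both labels at one uniform point.

Under any coupling and for any real functions $f,g$,
$$\mathbb E(g(Y)-f(X))_+=\int\mathbb P(f(X)\le x<g(Y))\,dx\ge\int\big(b(g>x)-a(f>x)\big)_+dx.\tag{3}$$
Equality holds for the interval coupling ordered by increasing $f$ and $g$, because the events $\{f(X)>x\}$ and $\{g(Y)>x\}$ are then nested.

**Lemma 10.** *Every coupling satisfies $H(Y\mid X)\ge\mathbb E\log_+(a(X)/b(Y))$. For an interval coupling, the difference is at most $\log2$. Consequently,*
$$0\le F(a,b)-\int_0^\infty(P_b-P_a)_+\,dx\le\log2.\tag{4}$$

*Proof.* If $\Gamma$ is the joint mass function, then
$$H(Y\mid X)=\mathbb E\log_+\frac{a(X)}{b(Y)}+\mathbb E\log\frac{\min(a(X),b(Y))}{\Gamma(X,Y)}.$$
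The last term is nonnegative. By Jensen's inequality, it is at most $\log\sum_{\Gamma(i,j)>0}\min(a(i),b(j))$.

In an interval coupling, each nonempty intersection shares its right endpoint with one of its two intervals. Charge it to that interval. No interval is charged twice, so the sum is at most $2$. Applying (3) to the surprisals gives (4). ∎

**Lemma 11.** *Let $a,b,\nu$ be distributions on one finite set, with $\nu>0$ and $a\le2\nu$. Let $\lambda=\log(1/\nu)$ and $\delta=\mathrm{TV}(a,b)$. Then*
$$F(a,b)\le3\psi(\delta)+\int_0^\infty|b(\lambda>x)-a(\lambda>x)|\,dx.$$

*Proof.* Assume $\delta>0$, and put $a'=(a-b)_+/\delta$ and $b'=(b-a)_+/\delta$. Keep the common mass $\min(a,b)$ on the diagonal and couple the remainders optimally. Conditioning on which part is used gives
$$F(a,b)\le h(\delta)+\delta F(a',b').$$
Now take the interval coupling of $a'$ and $b'$ ordered by $\lambda$. Since $a'\le2\nu/\delta$,
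$$\log_+\frac{a'(X)}{b'(Y)}\le\log\frac2\delta+(\lambda(Y)-\lambda(X))_++\log_+\frac{\nu(Y)}{b'(Y)}.$$
The last term has mean at most $1/e$, because $\log_+y\le y/e$. By equality in (3) and $\delta(b'-a')=b-a$, the mean of the middle term is at most $1/\delta$ times the integral in the statement.

By Lemma 10, the remaining contributions total at most $h(\delta)+\delta(\log(4/\delta)+1/e)\le3\psi(\delta)$. ∎

**Lemma 12.** *The map $\pi$ of Section 3.1 has at most $2d$ classes, and $0\le c(j)\le\log(k/\rho)$. For every $r\in\Delta_k$,*
$$F(p,r)\le F(p,a)+\langle c,r-a\rangle+F(a^\pi,r^\pi).$$

*Proof.* Entropy is concave, so some vertex is optimal. A vertex has at most $K+k-1$ nonzero entries. Each of the $k$ columns is nonzero, so at most $K-1$ columns have two or more nonzero entries. The other columns merge into at most $K$ classes. There are thus at most $\min(k,2K-1)\le2d$ classes. The range of $c$ follows from $a(j)\ge\rho/k$.

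Under this coupling, each value of $\pi(Y)$ determines either $X$ or $Y$. Hence
$$F(p,a)=H(\pi(Y)\mid X)+H(Y\mid\pi(Y))\ge F(p,a^\pi)+\langle c,a\rangle.$$
For $Y\sim r$, Gibbs' inequality gives $F(r^\pi,r)\le H(Y\mid\pi(Y))\le\langle c,r\rangle$. Apply the triangle inequality along $p,a^\pi,r^\pi,r$. ∎

**Proof of (1).** Apply Lemma 12 with $r=q_u$, and then Lemma 11 to $a^\pi$ and $q_u^\pi$. Cauchy–Schwarz gives $\mathrm{TV}(a^\pi,q_u^\pi)\le x_1(u)$. Since $0\le\lambda\le\log4d$, it also bounds the integral by $\log(4d)\,x_2(u)$. ∎

## B Proofs of Theorem 6 and Corollary 7

Let $R(u,\omega)\in\Delta_k$ be Borel, with $\omega$ uniform on $[0,1]$. In the *hidden experiment*, each sampled feature $u_i$ receives an independent $\omega_i$. All its labels, including repeats, are then drawn independently from $R(u_i,\omega_i)$.

**Lemma 13.** *Fix $p$ and a nonatomic $\mu$, and let $f(u,r)$ be bounded and Borel. Suppose $\mathbb P(\hat C_n\ge\mathbb E_\mu f(u,r_u))\ge1-\alpha$ under every target conditional $r$. Then, in the hidden experiment,*
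$$\mathbb P(\hat C_n\ge\bar f)\ge1-\alpha,\qquad\bar f=\mathbb Ef(u,R(u,\omega)).$$

*Proof.* Partition the feature space into $M$ cells of mass $1/M$. Draw one independent $\omega$ per cell, and let $r_u=R(u,\omega_{\mathrm{cell}(u)})$. Each outcome is a task with the same $\mu$ and $p$. The random value $\mathbb E_\mu f(u,r_u)$ has mean $\bar f$ and variance at most $\|f\|_\infty^2/M$.

When the $n$ features fall in distinct cells, sampling from this random task coincides with the hidden experiment. So, in the hidden experiment,
$$\mathbb P(\hat C_n\ge\bar f-\eta)\ge1-\alpha-\frac{\|f\|_\infty^2}{M\eta^2}-\frac{n^2}{2M}.$$
Let $M\to\infty$ and then $\eta\downarrow0$. ∎

**Remark.** The last display also holds when $\mu$ is uniform on $M$ points. A unit sphere of dimension $O(\log M)$ contains $M$ points at mutual distance at least one. On these points, every conditional is 1-Lipschitz in total variation.

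Both hard examples have the following form. The support of $q$ is split into blocks $A_1^\pm,\dots,A_J^\pm$, each of mass $1/(2J)$. For uniform $\sigma\in\{\pm1\}^J$ and $\delta\in[0,1]$, let
$$r^\sigma=(1\pm\delta\sigma_j)\,q\quad\text{on }A_j^\pm.$$
Then $\mathbb Er^\sigma=q$. In the flat task, $J=\lfloor d/2\rfloor$ and the blocks are singletons. In the skewed task, $J=1$, $A_1^-=\{1\}$ and $A_1^+=\{2,\dots,d\}$.

**Lemma 14.** *In the skewed task, $\mathbb EF(p,r^\sigma)\ge\frac\delta4\log\frac{d-1}2$. In the flat task, $F(p,r^\sigma)\ge h(\delta)/2$ for every $\sigma$.*

*Proof.* In the skewed task, take $\sigma=1$. For $\log2\le x<\log(d-1)$, we have $P_p(x)\le\frac12$ and $P_{r^\sigma}(x)\ge\frac{1+\delta}2$. Apply (4) and use $\mathbb P(\sigma=1)=\frac12$.

In the flat task, take any coupling. Given a target label of mass $(1+\delta)/(2J)$, each source label has conditional probability at most $1/(1+\delta)$. This conditional law is majorized by $(\frac1{1+\delta},\frac\delta{1+\delta})$. Such target labels have total mass $(1+\delta)/2$, so
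$$H(X\mid Y)\ge\tfrac{1+\delta}2\,h\big(\tfrac\delta{1+\delta}\big)=\tfrac12\big[(1+\delta)\log(1+\delta)-\delta\log\delta\big].$$
Also,
$$H(Y)-H(X)=-\tfrac12\big[(1+\delta)\log(1+\delta)+(1-\delta)\log(1-\delta)\big].$$
Adding the two gives $H(Y\mid X)\ge h(\delta)/2$. ∎

**1. The envelope is necessary.** By continuity and Carathéodory's theorem, the maximum in Definition 4 is attained by a mixture of at most $k+1$ points. The measurable maximum theorem gives a Borel choice $R(u,\omega)$ of optimal mixtures.

Since $\mathbb E_\omega R(u,\omega)=q_u$ and there are no repeats, the hidden experiment has the same data distribution as the task. Lemma 13 with $f(u,r)=F(p_u,r)$ proves part 1.

**2. The envelope is attainable.** Enumerate the nonnegative rational vectors in $\mathbb R^k$ as $g^1,g^2,\dots$, with every entry of $g^1$ equal to $\lceil\log k\rceil$. Call $g$ *admissible at $u$* if $\langle g,r\rangle\ge F(p_u,r)$ for all $r\in\Delta_k$.

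The function $\bar F(p_u,\cdot)$ is the upper boundary of the convex hull of a compact graph, so it is the infimum of its affine majorants. On the simplex, these are linear with nonnegative coefficients, which can be rounded up to rationals. Hence
$$\bar F(p_u,q)=\inf\{\langle g^i,q\rangle:\ g^i\text{ is admissible at }u\}.$$

Fit a universally consistent $\hat q$ on half of the sample, and let $n_2\ge1$ be the size of the other half. Among the admissible vectors in $g^1,\dots,g^N$, let $\hat g^N_u$ be the first that minimizes $\langle g,\hat q_u\rangle$. Let $\Lambda_N$ be the largest entry of $g^1,\dots,g^N$. Using the second half, output
$$\hat C_n=\inf_N\Bigg\{\frac1{n_2}\sum_i\hat g^N_{u_i}(z_i')+\Lambda_N\sqrt{\frac{\log(2^Nn/\alpha)}{2n_2}}\Bigg\}.$$
Hoeffding's inequality and a union bound give $\hat C_n\ge\mathbb E_\mu\bar F\ge\mathbf{FLD}$ with probability at least $1-\alpha/n$.

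For fixed $N$, the value $\langle\hat g_u^N,q_u\rangle$ exceeds the best admissible value among $g^1,\dots,g^N$ by at most $2\Lambda_N\|\hat q_u-q_u\|_1$. The $N$-th term therefore converges in probability to the mean of that best value. By dominated convergence, these means decrease to $\mathbb E_\mu\bar F$. This proves part 2.

**3. Comparing with the hinge.** Let $r$ be supported within the support of $a$, and let $Z\sim p$ and $Y\sim r$ be independent. By (4), the inequality $(P_r-P_p)_+\le P_r(1-P_p)$, and the identity in (3),
$$F(p,r)\le\log2+\mathbb E\log_+\frac{p(Z)}{r(Y)}\le c_0+\mathbb E\log_+\frac{p(Z)}{a(Y)}.\tag{5}$$
The second step uses $\mathbb E\log_+(a(Y)/r(Y))\le1/e$. The right side is affine in $r$. Taking $a=q$ and averaging over any mixture with mean $q$ gives $\bar F\le S+c_0$.

For the other direction, let $I=\lfloor\log(1/q(Z'))\rfloor$ have law $w$, and let $r^i=q(\cdot\mid I=i)$. Every surprisal of $r^i$ is at least $i+\log w(i)$. Lemma 10 gives
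$$F(p,r^i)\ge\mathbb E\big(i+\log p(Z)\big)_++\log w(i).$$
Averaging over $i$ yields $\bar F\ge S-1-H(I)$. The geometric law maximizes entropy on the nonnegative integers at a given mean, so
$$H(I)\le1+\log(1+\mathbb EI)\le1+\log(1+H(q)).$$
This proves part 3.

**4. Bounding the worst-case gap.** Parts 1 and 2 give $G_0=\sup_{p,q}(\bar F-F)$, using constant conditionals for the lower bound. Put $M(x)=\min(P_p(x),P_q(x))$. Then $M(x)\le de^{-x}$, and
$$P_q(1-P_p)-(P_q-P_p)_+=M-P_pP_q\le M-M^2\le\min(\tfrac14,de^{-x}).$$
By part 3 and (4),
$$\bar F-F\le S+c_0-F\le c_0+\tfrac14\log(4d)+\tfrac14\le\tfrac14\log d+2.$$
For the lower bounds, use Lemma 14 with $\delta=1$ in the skewed task and $\delta=\frac12$ in the flat task. This proves part 4. ∎

**Proof of Corollary 7.** The term $\mathbf{TF}(u)$ is an average KL divergence between two transport plans whose target marginals are $q_u$ and $p_\tau(\cdot\mid u)$. The log-sum inequality gives $\mathbf{TF}(u)\ge\mathrm{KL}(q_u\|p_\tau(\cdot\mid u))$. Lemma 13 therefore applies to
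$$f(u,r)=\min\{N,\mathrm{KL}(r\|p_\tau(\cdot\mid u))\}.$$
Let $R(u,\omega)$ be the point mass at a label drawn from $q_u$. The data distribution is unchanged, and $\bar f=\mathbb E\min\{N,-\log p_\tau(Z'\mid u)\}$. This increases to $\mathrm{err}_\tau$ as $N\to\infty$. ∎

## C Lower Bounds with Repeats

**Lemma 15.** *Let $\delta\le\frac12$. Let $\mathbb P_0$ be the law of a certificate's transcript when $q_u\equiv q$, and let $\mathbb P_1$ be its law in the hidden experiment with $R=r^\sigma$. Then*
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le2Bt\,\delta^4/J.$$

*Proof.* The initial sample has the same law in both experiments. Encode a label in $A_j^\pm$ as $\pm e_j\in\mathbb R^J$. Let $V_{i,s}$ be the sum of the codes of the first $s$ labels at $u_i$.

Consider a request at a feature whose current sum is $V$. Under $\mathbb P_1$, given the past, its signs are independent with means $w_j=\tanh(V_j\operatorname{artanh}\delta)$. The next label therefore has law $(1\pm\delta w_j)q$ on $A_j^\pm$. Its contribution to the chain rule is
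$$-\frac1{2J}\sum_j\log(1-\delta^2w_j^2)\le\frac{2\delta^2}{3J}\sum_jw_j^2\le\frac{\delta^4\|V\|^2}J,$$
where we used $\operatorname{artanh}\delta\le1.1\,\delta$.

Fix $s\le t$, and let $N_i$ be the current number of labels at $u_i$. Consider the process
$$M_s=\sum_{i:\,N_i\ge2}\|V_{i,\min(s,N_i)}\|^2,$$
which starts at zero. Under $\mathbb P_0$, each new code is a centered unit vector. A request thus raises $M_s$ by at most $2$ in conditional expectation: at most one for a feature entering the sum, and at most one for the new label. The final value of $M_s$ has mean at most $2B$.

That final value bounds the sum of $\|V\|^2$ over requests made at features holding exactly $s$ labels. Summing over $s=1,\dots,t$ completes the proof. ∎

**Lower bound in Theorem 8.** Take $\delta=\frac12\min\{1,(J/Bt)^{1/4}\}$. Lemma 15 and Pinsker's inequality give $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\frac14$. By Lemma 13, for every $n$,
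$$\mathbb P_0\big(\hat C_n\ge\mathbb EF(p,r^\sigma)\big)\ge\tfrac34-\alpha\ge\tfrac12.\tag{6}$$
The true distortion is zero, so the gap is at least $\mathbb EF(p,r^\sigma)$.

In the flat task, $J\ge d/3$ and $h(\delta)\ge\psi(\delta)/2$. Lemma 14 then gives a gap of at least $\frac1{12}\psi((d/Bt)^{1/4})$.

For the other term, use the skewed task if $d\ge4$ and the flat task if $d\le3$. In both cases $J=1$, and Lemma 14 gives
$$\mathbb EF(p,r^\sigma)\ge\frac\delta{16}\log d\qquad(0\le\delta\le\tfrac12).\tag{7}$$
The gap is therefore at least $\frac1{32}(Bt)^{-1/4}\log d$. The larger of the two bounds is at least half their sum. ∎

**Proof of Proposition 9.** Use the task of (7). With $t=\lfloor B/m\rfloor$, (6) shows that $\hat C_n\ge\frac1{32}(m/B^2)^{1/4}\log d$ with probability at least $\frac12$.

Next, consider a hidden experiment in which each feature is *active* with probability $1/(4m)$. Active features use $r^\sigma$ with $\delta=\frac12$, and the others use $q$. Activity is independent of the initial sample. With probability at least $\frac34$, no selected feature is active, and the transcript then has law $\mathbb P_0$. So the total variation distance is at most $\frac14$.

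As in (6), $\hat C_n\ge(\log d)/(128m)$ with $\mathbb P_0$-probability at least $\frac12$. Finally,
$$\max\{1/m,(m/B^2)^{1/4}\}\ge(1/m)^{1/5}(m/B^2)^{1/5}=B^{-2/5}.\qquad∎$$

## D Proof of the Upper Bound in Theorem 8

Condition on the first part of the sample, so that the reference is fixed. Let $\Sigma_i(u)$ be the covariance of $\xi_i(j)$ under $j\sim q_u$. Its Hilbert–Schmidt norm satisfies
$$\|\Sigma_i(u)\|_{\mathrm{HS}}\le\sqrt{v_i}\,(1+x_i(u)).\tag{8}$$
For $i=2$, this follows from $\|\xi_2\|\le1$. For $i=1$, we have $0\preceq\Sigma_1\preceq\operatorname{diag}(q^\pi/\nu)$, and
$$\|q^\pi/\nu\|_2\le\|a^\pi/\nu\|_2+\|(q^\pi-a^\pi)/\nu\|_2\le2\sqrt{2d}+\sqrt{4d}\,x_1.$$

**Lemma 16.** *There are constants $C_\alpha,C_\alpha'\ge1$ such that, for $i=1,2$, each of the following holds with probability at least $1-\alpha/3$:*
$$\hat x_i\ge\mathbb E_\mu\min(1,x_i),\qquad\hat x_i\le C_\alpha'\Big(\epsilon_i+\sqrt{\mathbb E_\mu x_i^2}\Big).$$

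*Proof.* Drop the index $i$. If $\epsilon>1$, then $T=0$ and both claims are immediate. Otherwise, put
$$L=\min(t_0,\lfloor1/\epsilon\rfloor),\qquad\beta=\alpha/6,\qquad\zeta=m\epsilon^2.$$
Let $W$ be the sum of $x(u)^2/l^2$ over all rows and all positions $l\le L$. Given the features, $T$ has mean $W$.

**1. Comparing $T$ with $W$.** A feature at position $l$ has $s\ge\max(2,t_0l^{-5/4})$ labels. Put $\eta=\mathbb E\xi$ and $\kappa=\sqrt v/s$. The Hoeffding decomposition and (8) give
$$\operatorname{Var}(U\mid u)=\frac{4\langle\eta,\Sigma\eta\rangle}s+\frac{2\|\Sigma\|_{\mathrm{HS}}^2}{s(s-1)}\le4\kappa x^2+4\kappa x^3+8\kappa^2+8\kappa^2x^2.$$
We have $\sqrt v/t_0=\zeta/\sqrt m=\epsilon\sqrt\zeta$ and $l\le1/\epsilon$. Hence
$$\kappa/l^2\le l^{-3/4}\zeta/\sqrt m,\qquad\kappa/l\le\sqrt\zeta.$$
Writing $y=x^2/l^2$, we obtain
$$l^{-4}\operatorname{Var}(U\mid u)\le12\zeta y+4\sqrt\zeta\,y^{3/2}+8l^{-3/2}\zeta^2/m.$$
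Summing over the conditionally independent terms gives
$$\operatorname{Var}(T\mid\text{features})\le12\zeta W+4\sqrt\zeta\,W^{3/2}+24\zeta^2\le40\sqrt\zeta\,(W+\zeta)^{3/2}.$$
By the inequalities of Chebyshev and Young, there is $C=C(\beta)$ such that, with probability at least $1-\beta$,
$$|T-W|\le W/2+C\zeta.\tag{9}$$

**2. Bounding $W$ from below.** Let $X=\min(1,x(u))$, $\bar x=\mathbb EX$ and $A=8\log(e/\beta)$. Suppose $\bar x\ge A\epsilon$, and put $\gamma=A^2/(m\bar x^2)$.

Since $v\ge1$, we have $mt_0\ge1/\epsilon$. Therefore $mL\ge1/(2\epsilon)$ and $mL\bar x\ge A/2$. For every $z\ge0$,
$$\sum_{l\le L}\min(1,z^2/l^2)\ge\min(z^2,z/2,L).$$
On the event $X\ge\bar x/2$, this and $X\le1$ imply
$$m\sum_{l\le L}\min\Big(1,\frac{\gamma X^2}{l^2}\Big)\ge\frac X{\bar x}\min\Big(\frac{A^2}2,\frac{A\sqrt m}2,mL\bar x\Big)\ge\frac{AX}{2\bar x}.$$
Since $\mathbb E[X\mathbf 1\{X\ge\bar x/2\}]\ge\bar x/2$, the left side has mean at least $A/4$.

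Independence and $e^{-z}\le1-\frac12\min(1,z)$ now give $\mathbb Ee^{-\gamma W}\le e^{-A/8}$. Hence $\mathbb P(W\le1/\gamma)\le\beta$. Whether or not $\bar x\ge A\epsilon$, it follows that with probability at least $1-\beta$,
$$\bar x\le A\max\big(\epsilon,\sqrt{W/m}\big).\tag{10}$$

**3. Combining the bounds.** On (9), $W\le2T_++2Cm\epsilon^2$. Together with (10), this proves the first claim.

Markov's inequality gives $W\le2m\,\mathbb E_\mu x^2/\beta$ with probability at least $1-\beta$. On (9), $T\le3W/2+Cm\epsilon^2$, which proves the second claim. ∎

**Validity.** The summands of $\hat A$ lie in an interval of length at most $3\log(k/\rho)$. By Hoeffding's inequality, with probability at least $1-\alpha/3$,
$$\hat A\ge A_0:=\mathbb E_\mu\big[F(p_u,a_u)+\langle c_u,q_u-a_u\rangle\big].$$
Jensen's inequality gives $\mathbb E_\mu\psi(x_1)\le\psi(\mathbb E_\mu\min(1,x_1))$, and $x_2\le1$ always. Averaging (1) and applying the first claim of Lemma 16 twice shows that the output (2) satisfies $\mathbb P(\hat C_n\ge\mathbf{FLD})\ge1-\alpha$.

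**The gap.** Let $\bar\delta=\mathbb E_\mu\mathrm{TV}(a_u,q_u)$. Consistency gives $\bar\delta\le\rho+o_{\mathbb P}(1)$, and Hoeffding's inequality gives $\hat A-A_0=o_{\mathbb P}(1)$. By the triangle and Fano inequalities of Appendix A,
$$A_0-\mathbf{FLD}\le\psi(\bar\delta)+2\bar\delta\log(k/\rho).$$
The definitions of the embeddings give $\mathbb E_\mu x_1^2\le8d\bar\delta$ and $\mathbb E_\mu x_2^2\le\bar\delta$. By the second claim of Lemma 16, the gap on every task is at most
$$\psi(\rho)+2\rho\log\frac k\rho+3\psi\Big(C_\alpha'\big(\epsilon_1+\sqrt{8d\rho}\big)\Big)+C_\alpha'\log(4d)\big(\epsilon_2+\sqrt\rho\big).$$
Choose $\rho$ sufficiently small in terms of $k,d,B,t$. Since $\psi(Cx)\le C\psi(x)$ for $C\ge1$, the expression is $O_\alpha(\psi(\epsilon_1)+\epsilon_2\log d)$.

For $B\ge6$, we have $t_0\ge t/12$ and $m\ge B/(12t_0)$, so $mt_0^2\ge Bt/144$. This gives the stated rate. For $B<6$, we have $Bt\le25$, and $G(B,t)\le G_0\le\frac14\log d+2$ already has the stated order. ∎
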